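# Epidemic Propagation under No-Regret Behavior: An Exact Classification of Wave-Free SIS Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mean-field SIS epidemic on a strongly connected network of communities, above the epidemic threshold. Susceptible individuals decide over time whether to adopt a costly, partially effective protection, while the behavior of infected individuals is fixed. No learning rule is prescribed. We require only that each community do as well in the long run as its members would by always protecting or by never protecting. We prove that this no-regret property excludes sustained waves in the force of infection, for all costs and efficacies, if and only if the recovery rates are equal and the contact matrix becomes symmetric positive semidefinite after a positive row scaling. On these networks, regret bounds the accumulated deviation from the endemic Nash equilibrium along every trajectory. On every other network, suitable costs and efficacies admit periodic waves in which each community strictly outperforms both fixed habits. Finally, on networks of the first kind, the force of infection converges along every perfect-foresight equilibrium path, for arbitrary discount rates.

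## I. Introduction

In the networked susceptible-infected-susceptible (SIS) model with fixed behavior, every trajectory approaches an equilibrium [4]. A sustained wave in this model must therefore come from changes in behavior. Such waves could be a symptom of poor decisions, or they could persist among individuals who have no reason to regret their choices. This paper determines the networks on which the second possibility can occur.

Satapathi, Dhar, Hota and Srivastava [1] asked whether a population can learn equilibrium protection strategies while the epidemic keeps changing its composition. For one well-mixed population under replicator dynamics, they found the equilibria and their local stability, and analyzed a reduced model of fast behavior (see also [2]). For degree-based networks, Satapathi and Hota [3] proved uniqueness of the endemic equilibrium of the reduced model and observed convergence numerically. They left forward-looking agents on networks for future research. Other behavioral models produce persistent oscillations [5], [6], and convergence for broad classes of rules has been obtained with rewards designed by a planner [7]. Each of these conclusions depends on a model of how strategies are revised.

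Two approaches avoid such a model. The first assumes only that players have no regret. This forces equilibrium behavior in special classes of static games [12]. In an epidemic, an action also changes the player's future health, so the appropriate notion is policy regret [13], [14]. The second approach assumes perfect foresight, which has been studied for a single SIS population [8], [9]. General convergence results for mean-field games rely on the monotonicity condition of Lasry and Lions [10], or on small violations of it [11]. They do not cover our setting, where the interaction enters through the transition rates.

In this paper we treat both approaches for the protection game of [1], placed on a strongly connected network above the epidemic threshold, with the behavior of infected individuals fixed. The results involve one condition on the contact matrix $B$ and the recovery rates $\gamma_i$:

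> **(C)** All $\gamma_i$ are equal, and $WB$ is symmetric positive semidefinite for some positive diagonal matrix $W$.

Under (C), a persistent deviation of the force of infection from equilibrium costs linear regret, whatever the rule, speed, memory or information behind it (Theorem 1). If (C) fails and universal protection would eliminate the disease, suitable costs admit periodic waves with negative regret in every community (Theorem 2). Together these results classify all strongly connected networks above the threshold, including directed ones and those with unequal recovery rates. Under (C), we also prove that the force of infection converges for forward-looking communities, with no restriction on discount rates or on the strength of the response (Theorem 3).

Our argument follows the passivity approach to population games [15]. Its main ingredient is a passivity inequality for the nonlinear networked epidemic, proved by majorization [20]. Semidefiniteness has static precedents: it makes the reproduction number convex in the susceptibilities [16], [17], and the lowest eigenvalue governs uniqueness in network games of substitutes [18]. A related effect of temporal variation on epidemic thresholds is studied in [19].

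## II. Networked SIS Epidemic and Behavioral Model

There are $n\ge1$ communities, each a continuum of individuals. Let $y_i$ and $s_i=1-y_i$ be the infected and susceptible proportions in community $i$. The *force of infection* is $\theta=By$, where $B$ is nonnegative and irreducible. Protection is a dominant action for infected individuals in [1]. We take it as adopted and include its effect in $B$.

A susceptible individual has *exposure* $1$ when unprotected and $\alpha_i\in(0,1)$ when protected. If $a_i(t)\in[\alpha_i,1]$ is the mean exposure of the susceptible members of community $i$, then
$$\dot y_i=a_is_i\theta_i-\gamma_iy_i,\qquad \gamma_i>0. \tag{1}$$
A *trajectory* is any measurable $a(\cdot)$ with these bounds, together with the solution of (1) from some $y(0)\in(0,1)^n$. We write $m_i=a_is_i$ and $\Gamma=\operatorname{diag}(\gamma_i)$.

Let $\mathcal R_0$ and $\mathcal R_P$ be the spectral radii of $\Gamma^{-1}B$ and $\Gamma^{-1}\operatorname{diag}(\alpha_i)B$. If $\mathcal R_0\le1$, comparison with the unprotected epidemic shows that the disease dies out under every behavior [4]. **We assume $\mathcal R_0>1$ throughout.**

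Protection costs $c_i>0$ per unit time and illness costs $K_i>0$ per unit time. After adding the constant $K_i$, an infected individual earns $0$, and a susceptible individual with exposure $b$ earns
$$u_i(b)=p_i+q_ib,\qquad q_i=\frac{c_i}{1-\alpha_i},\quad p_i=K_i-q_i. \tag{2}$$

*Remark 1.* In [1], each infection causes a loss $L$ and illness costs $c_{\mathtt{IP}}$ per unit time. Integrating (1) shows that the accumulated payoffs agree with ours for $K=\gamma L+c_{\mathtt{IP}}$, up to the added constant and an error of at most $L$. With discount rate $\rho$, the corresponding choice is $K=(\gamma+\rho)L+c_{\mathtt{IP}}$.

A single individual does not affect $\theta$. A randomly chosen member of community $i$ who keeps the fixed *habit* $b\in\{\alpha_i,1\}$ is therefore susceptible with probability $s_i^b(t)$, where
$$\dot s_i^b=\gamma_i(1-s_i^b)-b\,s_i^b\theta_i,\qquad s_i^b(0)=s_i(0). \tag{3}$$
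The realized payoff, the payoff of a habit, and the *regret* are
$$\Pi_i(T)=\int_0^Ts_iu_i(a_i)\,dt,\qquad \Pi_i^b(T)=\int_0^Ts_i^bu_i(b)\,dt,\qquad R_i=\max_{b\in\{\alpha_i,1\}}\Pi_i^b-\Pi_i. \tag{4}$$
A trajectory has *no regret* if $\limsup_{T\to\infty}R_i(T)/T\le0$ for every $i$. Since $R_i$ is at most the average regret of the members of community $i$, different members may follow different rules.

**Lemma 1 (Uniform bounds).** *Along every trajectory, $y(t)\in(0,1)^n$. The functions $s_i$ and $s_i^b$ are bounded away from zero, and $\theta$ and $\dot\theta$ are bounded. These bounds do not depend on $a(\cdot)$.*

*Proof.* We have $\dot y_i\ge-\gamma_iy_i$ and $\dot s_i\ge\gamma_i-(\gamma_i+\sum_jB_{ij})s_i$. The second inequality also holds for $s_i^b$. The remaining bounds follow from (1). ∎

## III. Equilibrium Characterization and Regret Analysis

We first define the equilibria, and then treat the networks that satisfy (C) and those that do not. Table I summarizes the results. All remaining proofs are in the Appendix.

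**Table I.** Long-run behavior of the force of infection when $\mathcal R_0>1$.

| Network | Behavior | Outcome |
|---|---|---|
| (C) holds | No regret | Time average of $\lVert\theta-\theta^*\rVert$ tends to $0$ |
| (C) holds | Regret bounded above | $\theta(t)\to\theta^*$ |
| (C) holds | Forward-looking or myopic best response | $\theta(t)\to\theta^*$ |
| (C) fails, $\mathcal R_P<1$ | No regret | Periodic waves exist for suitable costs |

### A. Endemic Equilibria

Under a constant force of infection $\theta_i$, an individual with discount rate $\rho_i\ge0$ who uses exposure $b$ earns a payoff proportional to $u_i(b)/(\gamma_i+\rho_i+b\theta_i)$. Here $\rho_i=0$ stands for the long-run average. The derivative in $b$ has the sign of $q_i(\gamma_i+\rho_i)-p_i\theta_i$. Protection is therefore strictly optimal above the threshold
$$\hat\theta_i=\frac{q_i(\gamma_i+\rho_i)}{p_i}\quad\text{if }p_i>0,\qquad \hat\theta_i=\infty\quad\text{otherwise}. \tag{5}$$

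Given thresholds, an *endemic (Nash) equilibrium* is a constant trajectory $(y^*,a^*)$ such that $a_i^*=1$ if $\theta_i^*<\hat\theta_i$, and $a_i^*=\alpha_i$ if $\theta_i^*>\hat\theta_i$. We denote the set of indifferent communities by $\mathcal I=\{i:\theta_i^*=\hat\theta_i\}$. For $n=1$, the three possibilities correspond to **E2**, **E3** and **E4** of [1].

**Proposition 1 (Existence).** *An endemic equilibrium exists for any thresholds in $(0,\infty]$.*

In the rest of this section, the thresholds are given by (5) with $\rho_i=0$.

### B. Networks on Which Waves Require Regret

The following inequality concerns the epidemic alone and involves no payoffs.

**Lemma 2 (Passivity of the epidemic).** *Assume (C), and choose the time unit so that $\gamma_i=1$. Let $(y^*,a^*)$ be a constant trajectory. Put $g=WBy^*>0$, with $W$ scaled so that $g^\top y^*=1$. Then, for every trajectory and every $T\ge0$,*
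$$\sum_ig_i\int_0^T(\theta_i-\theta_i^*)(m_i-m_i^*)\,dt\ \ge\ 1-g^\top y(0)+\log\min_i\frac{\theta_i(0)}{\theta_i^*}. \tag{6}$$

Thus the communities cannot all gain indefinitely by shifting their exposure to times of low risk. This leads to our main estimate.

**Theorem 1 (Waves require regret).** *Assume (C). Fix an endemic equilibrium and an initial state. There are constants $C,\kappa_1,\dots,\kappa_n>0$ such that, for every behavior $a(\cdot)$ and every $T\ge0$,*
$$\int_0^T\Big(\sum_i(\theta_i-\theta_i^*)^4+\sum_{i\notin\mathcal I}|a_i-a_i^*|\Big)dt\ \le\ C+\sum_i\kappa_iR_i(T). \tag{7}$$
*Moreover:*

1. *If the trajectory has no regret, the left side of (7) is $o(T)$, and $\Pi_i(T)/T\to s_i^*u_i(a_i^*)$ for every $i$.*
2. *If all regrets are bounded above, then $\theta(t)\to\theta^*$.*
3. *If $a(\cdot)$ is random and $\mathbb E\,\Pi_i^b(T)\le\mathbb E\,\Pi_i(T)$ for all $i$ and $b$, the left side of (7) has expectation at most $C$.*
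4. *The exponent $4$ cannot be lowered, even for $n=1$.*

Statement 3 applies to all Nash and coarse correlated equilibria of the undiscounted game with horizon $T$. In any of them, the expected time that $\theta$ spends outside a given neighborhood of $\theta^*$ is bounded independently of $T$.

*Remark 2.* With equal recovery rates, (C) holds in the following cases, where $N_i$ denotes the size of community $i$.

- $B_{ij}=\xi_i\zeta_j$ is positive of rank one, as in the degree-based model of [3]. Take $W_{ii}=\zeta_i/\xi_i$.
- Contacts occur at venues $k$, so that $B_{ij}=N_j\sum_k\beta_kt_{ik}t_{jk}$ with $\beta_k,t_{ik}\ge0$. Take $W_{ii}=N_i$.
- Contacts are reciprocal, $N_iB_{ij}=N_jB_{ji}$, and $B_{ii}\ge\sum_{j\ne i}B_{ij}$. Take $W_{ii}=N_i$.

Condition (C) fails if there is a one-way link, a community without internal contacts, or any difference in recovery rates.

### C. Networks That Admit Waves without Regret

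**Theorem 2 (Waves without regret).** *Suppose that (C) fails and $\mathcal R_P<1$. For any illness costs $K_i$, there are protection costs $c_i$, an endemic equilibrium $(y^*,a^*)$ and a smooth periodic trajectory such that, for every $i$:*

1. *$\theta_i$ is not constant;*
2. *$\limsup_{T\to\infty}R_i(T)/T<0$;*
3. *the mean of $y_i$ equals $y_i^*$, and the mean payoff strictly exceeds $s_i^*u_i(a_i^*)$.*

Along these waves, every community has the same average illness as at the equilibrium and spends less on protection. The waves we construct have small amplitude and low prevalence, and we make no claim about their stability. The construction combines the frequency test of periodic optimal control [21] with a convexity argument of the kind used for the S-procedure [22].

Since $\mathcal R_P<1$ whenever the $\alpha_i$ are small, Theorems 1 and 2 give the following equivalence.

**Corollary 1 (Classification).** *For irreducible $B$ and recovery rates with $\mathcal R_0>1$, the following are equivalent:*

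1. *Condition (C) holds.*
2. *For all $\alpha,c,K$, every no-regret trajectory satisfies $\frac1T\int_0^T\lVert\theta-\theta^*\rVert\,dt\to0$ for some endemic equilibrium.*
3. *For all $\alpha,c,K$, every periodic no-regret trajectory has a constant force of infection.*

### D. A No-Regret Imitation Rule

A community can guarantee no regret by observing only its own force of infection. We use exponential weights [23] over the two habits, with the slow-switching idea of [13]. Dropping the index $i$, put $Z=\Pi^1-\Pi^\alpha$, $\eta=(1+t)^{-1/2}$, and
$$\zeta=\frac{e^{\eta Z}}{1+e^{\eta Z}},\qquad a=\frac{\zeta s^1+(1-\zeta)\alpha s^\alpha}{\zeta s^1+(1-\zeta)s^\alpha}. \tag{8}$$
For constant $\eta$, the weight $\zeta$ would obey the replicator equation for the payoffs of the two habits.

**Proposition 2 (Attainability).** *On any network, a community that follows (8) has $R_i(T)\le C\sqrt{1+T}$, whatever the other communities do.*

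*Remark 3.* The waves of Theorem 2 can also be generated by rules that guarantee no regret. Each community follows the periodic schedule until its regret exceeds the supremum along the wave by one, and from then on follows (8), started afresh. On the wave, no switch occurs. Corollary 1 thus applies to no-regret rules as well as to trajectories. The constant-rate replicator equation of [1] uses instantaneous payoffs. Its trajectories with protected infected individuals satisfy (7), but we do not claim that it guarantees no regret.

## IV. Coupled Epidemic-Behavioral Dynamics under Foresight

An individual who discounts the future does not maximize the long-run average payoff, so Theorem 1 does not settle the discounted game. Let $V_i(t)$ be the value of being susceptible minus the value of being infected. Optimal exposure maximizes $u_i(b)-b\theta_iV_i$. Hence, for almost every $t$,
$$a_i=1\ \text{ if }\theta_iV_i<q_i,\qquad a_i=\alpha_i\ \text{ if }\theta_iV_i>q_i. \tag{9}$$

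We allow two kinds of communities.

- A *forward-looking* community has a discount rate $\rho_i\ge0$ and the threshold (5). Subtracting the Bellman equations of the two health states shows that $V_i$ is a bounded solution on $[0,\infty)$ of
$$\dot V_i=(\gamma_i+\rho_i)V_i-\max_{b\in[\alpha_i,1]}\big[u_i(b)-b\theta_iV_i\big]. \tag{10}$$
For $\rho_i=0$, we take (10) as the definition.
- A *myopic* community uses a constant loss $V_i\equiv L_i>0$ and has threshold $\hat\theta_i=q_i/L_i$. This is the behavior in the reduced models of [1]–[3].

An *equilibrium path* is a trajectory along which (9) holds for every community.

**Theorem 3 (Convergence under foresight).** *Let each community be forward-looking or myopic. An equilibrium path exists from every $y(0)\in(0,1)^n$. If (C) holds, then:*

1. *All endemic equilibria have the same force of infection $\theta^*$.*
2. *Every equilibrium path satisfies $\theta(t)\to\theta^*$, and $y_i(t)\to y_i^*$ for $i\notin\mathcal I$.*
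3. *If the columns of $B$ indexed by $\mathcal I$ are linearly independent, then $y(t)\to y^*$.*

The path from a given initial state is not asserted to be unique. The theorem applies to all of them, so under (C) self-fulfilling expectations cannot sustain a wave.

*Remark 4.* In the reduced model of [3], at most one degree class is indifferent. Statement 3 therefore gives convergence of that model from every interior initial state.

*Remark 5.* We do not claim that (C) is necessary in Theorem 3, but some hypothesis is needed. Take two identical communities with $B_{11}=B_{22}=0$, $B_{12}=B_{21}=\beta$ and $\sqrt\alpha\,\beta>\gamma$. If only the first protects, the endemic state has $y_1<y_2$, and so $\theta_1>\theta_2$. For a common threshold between these two values, this state and its mirror image are distinct equilibria.

## V. Conclusions

For the SIS protection game on a strongly connected network above the epidemic threshold, condition (C) determines exactly when no-regret behavior excludes waves in the force of infection for all costs and efficacies. Under (C), any behavioral model that predicts persistent waves also predicts that the members of some community would do better with a fixed habit. The same condition makes the force of infection converge under perfect foresight at all discount rates. When (C) fails, there are parameters for which a wave benefits every community. Latent periods and strategic choices by infected individuals are outside the scope of these results.

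## Appendix

Unmarked time integrals are over $[0,T]$. Whenever (C) is assumed, we rescale time so that $\gamma_i=1$. A constant trajectory then satisfies $s_i^*=1/(1+a_i^*\theta_i^*)$ and $m_i^*\theta_i^*=y_i^*$.

**Proof of Proposition 1:** For $y\in[0,1]^n$ and $\theta=By$, let $Y_i(y)$ be the set of values $b\theta_i/(\gamma_i+b\theta_i)$, where $b$ ranges over the exposures allowed by the threshold rule. These sets are nonempty compact intervals, and $Y$ has a closed graph.

Take $\bar y>0$ with $B\bar y=\mathcal R_0\Gamma\bar y$, and suppose $y\ge\epsilon\bar y$. If $\theta_i<\hat\theta_i$, the element of $Y_i(y)$ is at least $\epsilon\mathcal R_0\bar y_i/(1+\epsilon\mathcal R_0\bar y_i)$. Otherwise, every element is at least $\alpha_i\hat\theta_i/(\gamma_i+\alpha_i\hat\theta_i)$. For small $\epsilon>0$, both bounds exceed $\epsilon\bar y_i$. Kakutani's theorem on $\prod_i[\epsilon\bar y_i,1]$ gives a fixed point, which is an endemic equilibrium. ∎

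**Proof of Lemma 2:** Put $S=WB$, so that $g=Sy^*$, $g_i=W_{ii}\theta_i^*$ and $y^{*\top}Sy^*=1$.

*Step 1: Reduction to a growth estimate.* By (1),
$$(\theta_i-\theta_i^*)(m_i-m_i^*)=\dot y_i+y_i-m_i^*\theta_i-\theta_i^*m_i+y_i^*.$$
Symmetry of $S$ gives $\sum_ig_im_i^*\theta_i=y^{*\top}Sy=g^\top y$. The left side of (6) therefore equals
$$g^\top y(T)-g^\top y(0)+T-J,\qquad J:=\sum_ig_i\theta_i^*\int m_i\,dt. \tag{11}$$

Let $x(t)=e^ty(t)$. Then $\dot x_i=m_i(Bx)_i\ge0$. On $\{1,\dots,n\}\times[0,T]$, define a measure and a function by
$$d\mu=g_i\dot x_i(t)\,dt,\qquad \psi(i,t)=\frac{(Sx(t))_i}{g_i}=\frac{(Bx(t))_i}{\theta_i^*}.$$
Then $J=\int\psi^{-1}d\mu$, and the total mass of $\mu$ is $\bar\mu=g^\top(x(T)-x(0))$. Put $\psi_0=\min_i\psi(i,0)>0$.

*Step 2: An estimate on every measurable set.* Let $E=\bigcup_i\{i\}\times E_i$ be measurable, and define $X_i(t)=\int_{E_i\cap[0,t]}\dot x_i$. Then $x(t)\ge x(0)+X(t)$. Since $S$ is entrywise nonnegative and symmetric,
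$$\int_E\psi\,d\mu=\int\dot X^\top Sx\,dt\ \ge\ X(T)^\top Sx(0)+\tfrac12X(T)^\top SX(T).$$
We have $Sx(0)\ge\psi_0g$ and $\mu(E)=g^\top X(T)=y^{*\top}SX(T)$. Since $S$ is positive semidefinite, the Cauchy–Schwarz inequality gives $\mu(E)^2\le X(T)^\top SX(T)$. Hence
$$\int_E\psi\,d\mu\ \ge\ \psi_0\,\mu(E)+\tfrac12\mu(E)^2. \tag{12}$$

*Step 3: Majorization.* For $\ell>0$, apply (12) to $E=\{\psi<\ell\}$. This gives
$$\int(\ell-\psi)_+\,d\mu\le\int_0^{\mu(E)}(\ell-\psi_0-z)\,dz\le\int_0^{\bar\mu}(\ell-\psi_0-z)_+\,dz.$$
Multiply by $2\ell^{-3}$ and integrate over $\ell>0$. Since $\int_0^\infty2\ell^{-3}(\ell-\psi)_+\,d\ell=1/\psi$, we obtain
$$J\le\int_0^{\bar\mu}\frac{dz}{\psi_0+z}=\log\frac{\psi_0+\bar\mu}{\psi_0}.$$
Also $g^\top x(0)=y^{*\top}Sx(0)\ge\psi_0$, so $\psi_0+\bar\mu\le e^Tg^\top y(T)$. Thus $J\le T+\log g^\top y(T)-\log\psi_0$. Substituting in (11) and using $z-\log z\ge1$ proves (6). ∎

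**Proof of Theorem 1:** The symbols $C$ and $O(1)$ denote bounds independent of $T$ and $a(\cdot)$, which are available by Lemma 1. In Steps 1–3 we fix a community, drop its index and write $\delta=\theta-\theta^*$.

*Step 1: The realized payoff.* Define
$$v=\max_{b\in[\alpha,1]}\frac{u(b)}{1+b\theta^*}=s^*u(a^*),\qquad \Delta(b)=1+b\theta^*-\frac{u(b)}v.$$
Here $v>0$ because $u(1)=K>0$. The function $\Delta$ is affine and nonnegative on $[\alpha,1]$, and $\Delta(a^*)=0$. It vanishes identically for an indifferent community. For any other community, it is a positive multiple of $|b-a^*|$.

From $\dot s=1-s-m\theta$ we get $su(a)/v=1-\dot s-m\delta-s\Delta(a)$. Therefore
$$\Pi/v=T-\int m\delta-\int s\Delta(a)+O(1). \tag{13}$$

*Step 2: The payoff of an optimal habit.* Let $b\in\{\alpha,1\}$ satisfy $\Delta(b)=0$. Put $\sigma_b=1/(1+b\theta^*)$ and $e_b=s^b-\sigma_b$. Equation (3) gives
$$\dot e_b=-\frac{e_b}{\sigma_b}-bs^b\delta,\qquad \frac d{dt}\big(s^b-\sigma_b\log s^b\big)=-\frac{e_b^2}{\sigma_bs^b}-be_b\delta. \tag{14}$$
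As in Step 1, $\Pi^b/v=T-\int bs^b\delta+O(1)$. The second identity in (14), for the classical Volterra function, turns this into
$$\Pi^b/v=T-b\sigma_b\int\delta+\int\frac{e_b^2}{\sigma_bs^b}+O(1). \tag{15}$$

There is a probability vector $\nu$, supported on the habits with $\Delta(b)=0$, such that $\sum_b\nu_b\,b\sigma_b=m^*$. If $a^*\in\{\alpha,1\}$, take the point mass at $a^*$. Otherwise both habits are optimal, and $m^*=a^*/(1+a^*\theta^*)$ lies between $\alpha\sigma_\alpha$ and $\sigma_1$.

Set $\tilde R=\sum_b\nu_b\Pi^b-\Pi\le R$. Subtracting (13) from the $\nu$-average of (15) yields
$$\tilde R/v\ \ge\ \int\delta\,(m-m^*)+\int s\Delta(a)+\sum_b\nu_b\int e_b^2-C. \tag{16}$$

*Step 3: Interpolation.* Multiply the first identity in (14) by $\delta^3$ and integrate by parts:
$$b\int s^b\delta^4=\int e_b\,\delta^2\Big(3\dot\delta-\frac\delta{\sigma_b}\Big)+O(1)\le C\Big(\int e_b^2\Big)^{1/2}\Big(\int\delta^4\Big)^{1/2}+C.$$
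Since $bs^b$ is bounded away from zero, Young's inequality gives
$$\int\delta^4\le C\Big(1+\int e_b^2\Big). \tag{17}$$

*Step 4: Summation.* Multiply (16) by $g_i$ and sum over $i$. By Lemma 2, the sum of the first terms on the right is at least $-C$. By (17) and Step 1, the other integrals are at least a positive multiple of the left side of (7), minus a constant. This proves (7) with $\tilde R_i$ in place of $R_i$, and hence (7) itself.

Statement 1 follows from (7) and (13). For statement 2, each $\delta_i^4$ is integrable on $[0,\infty)$ and Lipschitz, so it tends to zero. For statement 3, take expectations in the inequality with $\tilde R_i$. The weights $\nu$ are deterministic, so $\mathbb E\tilde R_i(T)\le0$.

*Step 5: Sharpness.* Let $n=1$ and $a^*\in(\alpha,1)$. For small fixed $k>0$ and all small $\epsilon$, the function $y=y^*+\epsilon\sin(kt/\epsilon)$ solves (1) with an admissible exposure. Its initial state does not depend on $\epsilon$.

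Both $\delta$ and $m\delta=(\dot y+y)(1-y^*/y)$ have mean zero, and $\int_0^t\delta=O(\epsilon^2)$. By (14), the function $\tilde e=e_b+b\sigma_b\int_0^t\delta$ satisfies $\dot{\tilde e}=-(1+b\theta)\tilde e+O(\epsilon^2)$. Thus $e_b=O(\epsilon^2)$ after a transient. Equations (13) and (15) now give $\limsup R(T)/T=O(\epsilon^4)$. The mean of $|\delta|^r$ has order $\epsilon^r$, so (7) fails for every exponent $r<4$. ∎

**Proof of Theorem 2:** Since $\mathcal R_P<1<\mathcal R_0$, there is $a^\circ\in\prod_i(\alpha_i,1)$ such that $\Gamma^{-1}AB$ has spectral radius one, where $A=\operatorname{diag}(a_i^\circ)$. Put $N=\Gamma-AB$. By the Perron–Frobenius theorem, $Nx^\circ=0$ for some $x^\circ>0$.

Write $\langle\cdot\rangle$ for the time average. For a smooth periodic $\xi:\mathbb R\to\mathbb R^n$, define
$$Q_i(\xi)=\big\langle(B\xi)_i\,(\dot\xi+N\xi)_i\big\rangle.$$

*Step 1: Some $\xi$ with mean zero has $Q_i(\xi)<0$ for all $i$.* Let $\mathcal Q$ be the convex cone generated by the vectors $Q(f\cos\omega t+\tilde f\sin\omega t)$, with $f,\tilde f\in\mathbb R^n$ and $\omega>0$.

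Suppose that $\mathcal Q$ misses the open negative orthant. By separation, there is a nonzero $w\ge0$ whose inner product with every element of $\mathcal Q$ is nonnegative. With $W=\operatorname{diag}(w_i)$ and $S=WB$, this says that
$$\omega f^\top(S^\top-S)\tilde f+f^\top S^\top Nf+\tilde f^\top S^\top N\tilde f\ge0 \tag{18}$$
for all $f,\tilde f$ and $\omega>0$. Letting $\omega\to\infty$, with both signs of $\tilde f$, gives $S=S^\top$. In particular, $w_i>0$ and $B_{ij}>0$ imply $w_j>0$. Irreducibility gives $w>0$.

Taking $\tilde f=0$ in (18) shows that
$$M:=S\Gamma+\Gamma S-2SAW^{-1}S\succeq0.$$
Since $AW^{-1}Sx^\circ=\Gamma x^\circ$, we have $Mx^\circ=(\Gamma S-S\Gamma)x^\circ$, and so $x^{\circ\top}Mx^\circ=0$. Semidefiniteness forces $Mx^\circ=0$, that is,
$$\sum_jS_{ij}(\gamma_i-\gamma_j)x_j^\circ=0\qquad\text{for all }i.$$
If $\gamma_i$ is maximal, then $\gamma_j=\gamma_i$ whenever $S_{ij}>0$. By irreducibility, all recovery rates have a common value $\gamma$. Then $M\succeq0$ gives $\gamma S\succeq SAW^{-1}S\succeq0$. Hence (C) holds, a contradiction.

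Consequently, some finite sum of generators is strictly negative in every coordinate (positive coefficients can be absorbed into $f$ and $\tilde f$). By continuity, we may take the frequencies in this sum to be distinct and rational. Let $\xi$ be the sum of the corresponding sinusoids. It is periodic with mean zero. The cross terms average to zero, so $Q_i(\xi)<0$ for all $i$.

*Step 2: The trajectory.* Put $x=x^\circ+\eta\xi$, $\phi=Bx$ and $\phi^\circ=Bx^\circ$. Define
$$m_i=\frac{\dot x_i+\gamma_ix_i}{\phi_i}=a_i^\circ+\eta\,\frac{(\dot\xi+N\xi)_i}{\phi_i}.$$
Since $\xi$ has mean zero,
$$k_i:=-\big\langle m_i(\phi_i-\phi_i^\circ)\big\rangle=-\eta^2Q_i(\xi)/\phi_i^\circ+O(\eta^3).$$
Fix $\eta>0$ so small that $x>0$, $\alpha_i<m_i<1$ and $k_i>0$ for all $i$. In particular, no $\phi_i$ is constant.

For small $\epsilon>0$, the functions $y=\epsilon x$ and $a_i=m_i/(1-\epsilon x_i)$ form a periodic trajectory with $\theta=\epsilon\phi$. Likewise, $y^*=\epsilon x^\circ$ and $a_i^*=a_i^\circ/(1-y_i^*)$ form a constant trajectory, and $\langle y\rangle=y^*$.

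*Step 3: The payoffs.* As $c_i$ ranges over $(0,(1-\alpha_i)K_i)$, the threshold (5) takes every positive value. Choose $c_i$ so that $\hat\theta_i=\theta_i^*$. Then $(y^*,a^*)$ is an endemic equilibrium, $p_i>0$, and $u_i(b)=p_i(1+b\theta_i^*/\gamma_i)$. The equilibrium payoff is $p_i$. By (1),
$$s_iu_i(a_i)/p_i=1-\big(\dot s_i+a_is_i(\theta_i-\theta_i^*)\big)/\gamma_i.$$
The mean payoff along the wave is therefore $p_i(1+\epsilon k_i/\gamma_i)>p_i$.

The same identity holds with $(s_i^b,b)$ in place of $(s_i,a_i)$. By (3), $1-s_i^b=O(\epsilon)$ uniformly in time. The function $\theta_i-\theta_i^*$ is $O(\epsilon)$ and has mean zero. Each habit thus earns $p_i(1+O(\epsilon^2))$ in the long run. For small $\epsilon$, this is strictly less than the payoff along the wave. ∎

**Proof of Proposition 2:** Let $\hat s=\zeta s^1+(1-\zeta)s^\alpha$. By (1), (3) and (8), the difference $e=s-\hat s$ satisfies
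$$\dot e=-(\gamma+a\theta)e-\dot\zeta\,(s^1-s^\alpha),\qquad e(0)=0.$$
Since $\dot Z$ is bounded, $|\dot\zeta|\le C(1+t)^{-1/2}$. Hence $\int|e|\le\gamma^{-1}\int|\dot\zeta|\le C\sqrt{1+T}$. Since $u$ is affine, $\int\hat s\,u(a)=\Pi^\alpha+\int\zeta\dot Z$.

The function $\Phi=\eta^{-1}\log\big((1+e^{\eta Z})/2\big)$ is nondecreasing in $\eta$, by the power mean inequality. Therefore $\dot\Phi\le\zeta\dot Z$, and
$$\int\zeta\dot Z\ge\Phi(T)\ge Z(T)_+-\sqrt{1+T}\,\log2.$$
The claim follows because $\max_b\Pi^b=\Pi^\alpha+Z_+$. ∎

**Proof of Theorem 3:**

*Step 1: Existence.* The right side of (10) is increasing in $V_i$ with slope at least $\gamma_i$. It is negative at $V_i=0$ and nonnegative at $V_i=K_i/(\gamma_i+\rho_i)$. The backward flow thus preserves this interval and contracts. For each trajectory, (10) consequently has exactly one bounded solution.

The set of admissible $a(\cdot)$ is convex, compact and metrizable in the weak-* topology of $L^\infty$. By the Arzelà–Ascoli theorem and uniqueness, $y$ and $V$ depend continuously on $a$, locally uniformly in time. The set of behaviors satisfying (9) for these functions is nonempty and convex. This correspondence has a closed graph, because strict inequalities in (9) persist on compact sets under uniform convergence. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium path.

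The bounded solution $V_i$ is also bounded away from zero. Indeed, $\dot V_i\le(\gamma_i+\rho_i+\theta_i)V_i-K_i$. If $V_i$ ever fell below $K_i/(\gamma_i+\rho_i+\sup\theta_i)$, it would tend to $-\infty$.

*Step 2: A storage function.* Assume (C), and fix an endemic equilibrium and an equilibrium path. Consider one community and drop its index. Put
$$\lambda=\theta^*V/q,\qquad \pi=\theta-\theta^*/\lambda.$$
By (9), $a=1$ when $\pi<0$, and $a=\alpha$ when $\pi>0$. For a forward-looking community, let $r=1+\rho$ and $\lambda_0=\theta^*p/(qr)$. Then (10) becomes
$$\dot\lambda=r(\lambda-\lambda_0)+a\lambda\pi. \tag{19}$$
For a myopic community, $\lambda$ is constant. We call its value $\lambda_0$ and set $r=1$.

Define $h_1=1/(1+\theta^*)$ and $h_2=1/(1+\alpha\theta^*)$. Then
$$h_1\le s^*\le h_2,\qquad \alpha h_2\le m^*\le h_1. \tag{20}$$
For both kinds of community, $\lambda_0=1$ exactly when the community is indifferent, and
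$$\lambda_0<1\ \Rightarrow\ a^*=1,\ s^*=h_1;\qquad \lambda_0>1\ \Rightarrow\ a^*=\alpha,\ s^*=h_2. \tag{21}$$

Let $\chi(z)=\min\{h_2,\max\{h_1,z\}\}$ and $h=\chi(\lambda s)$. For a forward-looking community, let $G(z)=h_1$ for $z>\lambda_0$ and $G(z)=h_2$ otherwise. Write $G=G(\lambda)$, and define
$$H=s-\int_1^{\lambda s}\frac{\chi(z)}z\,dz+\int_1^\lambda\frac{G(z)}z\,dz.$$
For a myopic community, omit the last integral and put $G=h$.

By Lemma 1 and Step 1, $H$ is bounded and Lipschitz in time. In both cases, almost everywhere,
$$\dot H=\Big(1-\frac hs\Big)(1-s-as\theta)+(G-h)\Big[r\Big(1-\frac{\lambda_0}\lambda\Big)+a\pi\Big].$$
The jump of $G$ causes no difficulty, since $\dot\lambda=0$ almost everywhere on $\{\lambda=\lambda_0\}$.

*Step 3: Dissipation.* Substituting $\theta=\pi+\theta^*/\lambda$ and $m^*\theta^*=1-s^*$, we find
$$\begin{aligned}\dot H+(\theta-\theta^*)(m-m^*)={}&\Big(1-\frac hs\Big)(1-s)+a\theta^*\Big(\frac h\lambda-s\Big)+(1-s^*)\Big(1-\frac1\lambda\Big)\\&+(aG-m^*)\pi+r(G-h)\Big(1-\frac{\lambda_0}\lambda\Big).\end{aligned}$$
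Write $1-s^*=(1-h)+(h-s^*)$ and use the identity
$$\Big(1-\frac hs\Big)(1-s)+(1-h)\Big(1-\frac1\lambda\Big)=-\frac{(s-h)^2}{sh}+\Big(1-\frac1h\Big)\Big(\frac h\lambda-s\Big).$$
This gives
$$\dot H+(\theta-\theta^*)(m-m^*)=-D_1-D_2-D_3-D_4, \tag{22}$$
where
$$D_1=\frac{(s-h)^2}{sh},\qquad D_2=(m^*-aG)\pi,\qquad D_3=\Big(1+a\theta^*-\frac1h\Big)\Big(s-\frac h\lambda\Big),$$
$$\lambda D_4=r(h-G)(\lambda-\lambda_0)-(h-s^*)(\lambda-1).$$

Clearly $D_1\ge0$. The other three terms are also nonnegative.

- If $\pi>0$, then $aG\le\alpha h_2\le m^*$. If $\pi<0$, then $aG\ge h_1\ge m^*$. Hence $D_2\ge0$.
- If $\lambda s>h$, then $h=h_2$ and the first factor of $D_3$ is $(a-\alpha)\theta^*\ge0$. If $\lambda s<h$, then $h=h_1$ and that factor is $(a-1)\theta^*\le0$. Hence $D_3\ge0$.
- For every $z\in[h_1,h_2]$, we have $(z-G)(\lambda-\lambda_0)\ge0$. Using this with $z=h$ and $z=s^*$, together with $r\ge1$ and (21), we obtain
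$$\lambda D_4\ \ge\ (s^*-G)(\lambda-\lambda_0)+(h-s^*)(1-\lambda_0)\ \ge\ (h-s^*)(1-\lambda_0)\ \ge\ 0.$$

Integrate (22), multiply by $g_i$ and sum over the communities. Lemma 2 and the boundedness of $H$ show that $D_1,\dots,D_4$ are integrable on $[0,\infty)$ in every community.

*Step 4: Identification of the limit.* Fix a community and a sequence $t_k\to\infty$. Along a subsequence, the translates of $(s,\lambda,\theta)$ by $t_k$ converge locally uniformly, and those of $a$ converge weak-*. Denote the limits by the same letters.

The equations and $D_3$ are affine in $a$, with coefficients continuous in $(s,\lambda,\theta)$. The limits therefore satisfy $\dot s=1-s-as\theta$, equation (19) in the forward-looking case, and
$$s=h,\qquad D_3=0,\qquad (s-s^*)(1-\lambda_0)=0\quad\text{almost everywhere}. \tag{23}$$
We show that $\theta=\theta^*$ almost everywhere.

**Case 1: $\lambda\ne1$.** On the open set $\{\lambda>1\}$, we have $\lambda s>h$, so $s=h=h_2$. Then $D_3=0$ gives $a=\alpha$, and $\dot s=0$ gives $\theta=\theta^*$. On $\{\lambda<1\}$, the same argument gives $s=h_1$, $a=1$ and $\theta=\theta^*$.

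**Case 2: $\lambda=1$, forward-looking community.** Almost everywhere on this set, $\dot\lambda=0$, so (19) gives
$$r(1-\lambda_0)+a(\theta-\theta^*)=0. \tag{24}$$
If $\lambda_0=1$, then $\theta=\theta^*$. If $\lambda_0\ne1$, then (23) gives $s\equiv s^*$, and hence $a\theta=a^*\theta^*$. By (21), this implies $\theta\ge\theta^*$ when $\lambda_0<1$, and $\theta\le\theta^*$ when $\lambda_0>1$. Either alternative contradicts (24), so the set has measure zero.

**Case 3: $\lambda\equiv1$, myopic community.** Here $D_2=(m^*-ah)(\theta-\theta^*)$ also vanishes in the limit. On the open set $\{\theta>\theta^*\}$, we have $a=\alpha$, so $\alpha s=m^*$. By (20) and $s=h\le h_2$, this forces $s=h_2$. Then $\dot s=0$ gives $\theta=\theta^*$, so the set is empty. The set $\{\theta<\theta^*\}$ is empty by the same argument with $a=1$ and $s=h_1$.

By continuity, every limit has $\theta\equiv\theta^*$. By (23), it also has $s\equiv s^*$ when $\lambda_0\ne1$. Since the sequence $t_k$ was arbitrary, statement 2 follows.

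Statement 3 follows from statement 2 and $B(y-y^*)\to0$. Finally, any endemic equilibrium $(\tilde y,\tilde a)$ is itself an equilibrium path, with $V_i=u_i(\tilde a_i)/(1+\rho_i+\tilde a_i\tilde\theta_i)$ for the forward-looking communities. Statement 2 then gives $\tilde\theta=\theta^*$, which proves statement 1. ∎
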